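# SMOOTH DRIFT IS EXACTLY A MIXTURE OF A FEW STATIC SEGMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of Adam models stochastic gradients as a short sequence of i.i.d. segments, although gradient distributions usually move at every step. We ask how many static segments are needed to generate a drifting stream *exactly*, when the change points are hidden and may react to past samples. For $T$ independent samples whose laws have Hellinger path length at most $V$, the worst-case answer is
$$\Theta\Big(1+\big(TV^2\log^2(e+T/V)\big)^{1/3}\Big).$$
The upper bound holds for arbitrary distributions in every dimension, and it extends to discounting and to feedback-driven drift. The lower bound holds for a drifting coin and includes the logarithm. Because the representation is exact, every online learner with $\sqrt{NT}$ regret on $N$ reactive segments has regret $\widetilde O(\sqrt T+T^{2/3}V^{1/3})$ under drift, with no change to the learner.

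## 1 INTRODUCTION

Online-to-nonconvex conversion treats an optimizer as an online learner whose costs are stochastic gradients (Cutkosky et al., 2023; Ahn & Cutkosky, 2024). *The Role of Stochastic Environments in Enabling Adam* (Anonymous), called the source paper below, divides these costs into static segments and measures the division by a discounted shift complexity. It lists gradual drift as a limitation. Its Appendix B proposes that, for any learner, smooth drift is no harder than a few segments.

A statement about every learner suggests a statement about the data. Could a drifting stream have *the same law* as a stream with few static segments? If so, how few?

Consider $T$ tosses of a $\pm1$ coin whose mean rises linearly from $0$ to $1/2$. Its distribution changes at every toss. We show that a hidden operator who watches the tosses can reproduce their joint law exactly while swapping coins only $O(T^{1/3}\log^{2/3}T)$ times on average. No operator can do better. One who must schedule the swaps in advance needs order $\sqrt T$.

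Our contributions are:

- *Exact representation.* Every drifting environment is a mixture of reactive environments with few segments. We bound the expected discounted number of segments and, for independent streams, its undiscounted tail (Theorem 4.2).
- *Sharp complexity.* The expected count is optimal up to an absolute constant (Theorem 5.2).
- *Transfer for every learner.* Regret under drift is at most regret in the segmented environment, with factor one and no additive error (Theorem 6.1).

### 1.1 RELATED WORK

Existing reductions for drift need the learner to work on data that are not piecewise i.i.d. Besbes et al. (2015) obtain the minimax rate $T^{2/3}V^{1/3}$ under a variation budget by restarting an adversarial learner. Wei & Luo (2021) schedule copies of an optimistic learner that is assumed to tolerate small drift. Switching regret on arbitrary losses (Pasteris et al., 2024) can be converted to dynamic regret (Liu et al., 2025).

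The closest reduction is that of Wang et al. (2026), who replace a moving *comparator* by an unbiased random sequence with few switches. We replace the *environment*. Unbiasedness is then insufficient, because the samples reveal the random choices. Wu et al. (2023) study processes with few distinct conditional laws, and our theorem extends their guarantee for bounded mixable losses to drift. We know of no earlier sharp bound for exact representation.

Several ingredients are borrowed. We design a hidden process through its posterior, as in Aumann & Maschler (1995), and keep its conditional drift invisible, as the insider of Kyle (1985) does. Resampling only when necessary comes from lazy online learning (Kalai & Vempala, 2005; Geulen et al., 2010). Correcting an error only when it leaves a band is standard under transaction costs (Davis & Norman, 1990). The lower bound uses a discrete form of Tanaka's occupation estimate.

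## 2 PRELIMINARIES

Fix a horizon $T$ and a discount $\beta\in(0,1]$. Put $w_t=\beta^{T-t}$ and $W=\sum_{t\le T}w_t$. The letters $c,C$ denote positive absolute constants. The Hellinger distance between laws with densities $p,p'$ is $\mathsf H(P,P')=\|\sqrt p-\sqrt{p'}\|_2$.

**Definition 2.1** (Environments). A *reactive environment* draws $v_t\in\mathbb R^d$ from a law $P_t$ that is a measurable function of $v_{<t}$ and a private random seed. It is *independent* if the laws $P_t$ are nonrandom, as in Definition 4.1 of the source paper.

**Definition 2.2** (Segment count and shift complexity). Let the maximal intervals on which $P_t$ is constant end at $t_1<\dots<t_N=T$, and set $t_0=0$. Define
$$n_T=\sum_{i=1}^Nw_{t_i},\qquad c_T=\sum_{i=1}^Nw_{t_i}\sqrt{1-\beta^{t_i-t_{i-1}}}.$$

For $\beta=1$ we have $n_T=N$. Up to an endpoint convention, $c_T$ is the shift complexity of the source paper. Cauchy–Schwarz gives
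$$c_T^2\le(1-\beta^T)\,n_T=(1-\beta)Wn_T.\tag{1}$$

**Assumption 2.3** (Drift budget). For some $V\in(0,2W]$ we have $\mathbb E\sum_{t<T}w_t\delta_t\le V$, in one of two cases:

- **(a)** $P$ is independent and $\delta_t=\mathsf H(P_t,P_{t+1})$.
- **(b)** $P_t$ is a function of $v_{<t}$ and $\delta_t=\min\{1,\|\log(dP_{t+1}/dP_t)\|_\infty\}$, with $\delta_t=1$ for inequivalent laws.

**Discounted regret.** A learner chooses $z_t$ from $v_{<t}$ and its own independent seed, with $\|z_t\|\le2D$. This includes Adam-FTRL as tuned in the source paper. Let $\mu(P_t)$ be the mean of $P_t$. Against the best comparator of norm at most $D$ for each law, the regret is
$$\mathrm{Regret}(P)=\mathbb E\sum_{t\le T}w_t\big(\langle v_t,z_t\rangle+D\|\mu(P_t)\|\big).$$

## 3 BACKGROUND

### 3.1 FROM DRIFT TO STATIC SEGMENTS

Theorem B.1 of the source paper compares drift with two static segments. If means have norm at most $G$, its additive error is $12GD/(1-\beta)$, which exceeds the trivial regret bound. Finer segments approximate the means better. However, they still change the law of the data, and hence the learner's actions. We therefore require the law to be preserved.

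**Definition 3.1** (Representation). A reactive environment $Q$ *represents* an environment $P$ as in Assumption 2.3 if both give $(v_1,\dots,v_T)$ the same law. Equivalently, $\mathbb E[Q_t\mid v_{<t}]=P_t$ for every $t$.

### 3.2 LIMITATIONS OF CHANGE POINTS SCHEDULED IN ADVANCE

Classical Doeblin splitting gives a first representation. In a block of Hellinger length at most $h$, the laws share a common part of mass at least $1-h$. At each round, choose independently between the common part and that round's remainder. This gives $\mathbb En_T=O(1+V/h+Wh)$, or $O(1+\sqrt{WV})$ at best. Improving on the square root requires reacting to the samples.

**Proposition 3.2.** *Consider independent $\pm1$ costs with means $(t-1)/(2T)$. Every representation whose laws depend only on the seed has $\mathbb EN\ge c\sqrt T$.*

The proof is in Appendix A.1.

### 3.3 PAPER ORGANIZATION

Section 4 constructs the reactive representation, Section 5 proves it optimal, and Section 6 applies it to learners.

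## 4 EXACT REPRESENTATION BY STATIC SEGMENTS

We write $P_t$ as a mixture and secretly sample from one component. Each observation perturbs the posterior weights, so the mixture moves away from its target. A small, strongly tilted component can cancel this error cheaply, but its own weight fluctuates quickly. We correct it with a smaller component, and continue through logarithmically many levels.

### 4.1 ALGORITHM: A LADDER OF CORRECTIONS

Fix $h\in(0,1/8]$ and set
$$K=\lceil\log_2(1/h)\rceil,\qquad B_j=4^{j-K-1},\qquad\tau_j=\frac{B_j}{8K}\qquad(0\le j\le K).$$

**Phases.** In a phase starting at round $a$, call round $t$ *admissible* if $\sum_{s=a}^{t-1}\delta_s\le h$. Define $y_t=2(\sqrt{p_t/p_a}-1)$, $P_a$-almost everywhere. For $s\ge a$ with $s+1$ admissible and $\delta_s>0$, put
$$b_s=\frac{\delta_s}{4h},\qquad f_s=\frac{y_{s+1}-y_s}{b_s}.$$
In case (a), let $\Gamma=\sum_sb_sf_s^2$, summed over all such $s$. In case (b), let $\Gamma=16h^2$. Either way, $\Gamma$ is known when the phase starts. Define the measure
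$$R=(1-\gamma)P_a,\qquad\gamma=\min\{1,2\Gamma\}.$$

**Components.** A component $\alpha$ has a fixed level $j(\alpha)\in\{0,\dots,K\}$, a fixed number $b_\alpha>0$ and a fixed function $f_\alpha$. Let $x_\alpha$ be $f_\alpha$ clipped to $[-1/2,1/2]$. The component also has a coefficient $m_\alpha$, initially $b_\alpha$, and counters $u_{\alpha,j}$ for $j\le j(\alpha)$, initially zero. Put
$$X_j=\sum_{j(\alpha)\ge j}u_{\alpha,j}x_\alpha,\qquad\Phi_j=\sum_{j(\alpha)\ge j}\frac{u_{\alpha,j}^2}{b_\alpha}.$$

A phase starts with no components. At round $t$, define $R_t^\circ$ by
$$P_t=\underbrace{\Big(1-\sum_\alpha m_\alpha\Big)R}_{\text{reserve}}+\sum_\alpha m_\alpha(1+x_\alpha)R+\underbrace{R_t^\circ}_{\text{remainder}}.\tag{2}$$
We will prove that every term is a nonnegative measure. Give each term a *label*, and let $\pi_t$ assign each label the mass of its term. Let $Q^\alpha$ be the normalization of $(1+x_\alpha)R$.

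**Algorithm 1** Segmented sampler

Start a phase at round 1 and draw a label from $\pi_1$. At each round $t$:

1. Let $Q_t$ be the normalized term of (2) with the current label. Draw $v_t\sim Q_t$. Stop if $t=T$.
2. For each component, add $\Delta_\alpha=m_\alpha\big(\frac{dQ^\alpha}{dP_t}(v_t)-1\big)$ to its coefficient and to all its counters. Call the resulting potentials $\Phi_j^+$.
3. If $t+1$ is not admissible or $\Phi_K^+>\tau_K$, set $j_t=K$, start a new phase at $t+1$, and go to step 6.
4. If $\delta_t>0$, create the component $(b_t,f_t)$ at level $K$.
5. Let $j=j_t$ be the largest positive index with $\Phi_j^+>\tau_j$, or $0$ if there is none. Delete all components of level at most $j$, and zero all counters of index at most $j$. Create the component $(B_j,-X_{j+1}/B_j)$ at level $j$.
6. If the current label is a component that survived these steps, keep it. Otherwise redraw it from $\pi_{t+1}$, conditioned on avoiding the surviving components.

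The label draws use independent uniform variables, which form the seed. Thus $Q$ is a reactive environment.

### 4.2 NUMBER OF SEGMENTS

**Lemma 4.1.** *Under Assumption 2.3, Algorithm 1 represents $P$, and*
$$\mathbb En_T(Q)\le C\big(1+V/h+Wh^2\log^2(1/h)\big).$$
*Moreover $Q_t\ll P_t$, and in case (b) $Q_t\le14P_t$.*

Define
$$\mathcal N(W,V)=1+\big(WV^2\log^2(e+W/V)\big)^{1/3}.$$

**Theorem 4.2** (Exact representation). *Under Assumption 2.3, there is a choice of $h$ for which Algorithm 1 represents $P$ with $\mathbb En_T(Q)\le C\mathcal N(W,V)$. In case (a) with $\beta=1$, it also satisfies*
$$\mathbb P\big(N>C(\mathcal N(T,V)+u)\big)\le e^{-u}\qquad\text{for all }u\ge0.$$

Both proofs are in Appendix A.2.

**Remark 4.3.** For Gaussians with a fixed covariance $\Sigma$, we have $\delta_t\le\frac12\|\Sigma^{-1/2}(\mu_{t+1}-\mu_t)\|$. Increasing the noise therefore lowers the bound for the same path of means.

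## 5 OPTIMALITY OF THE SEGMENT COUNT

The *coin of speed $\omega$* has independent costs $v_t\in\{-1,1\}$ with means $\theta_t$. The mean starts at $0$ and moves by $\omega$ each round, reversing only when it would otherwise leave $[-1/2,1/2]$. Its Hellinger increments are at most $\omega$.

An operator who rarely changes coins must often hold one whose mean differs from $\theta_t$. The next lemma bounds the cost of hiding that difference.

**Lemma 5.1.** *Let $Q$ represent the coin of speed $\omega$, and put $\xi_t=\mu(Q_t)-\theta_t$. Fix $n$ consecutive rounds, and let $rn$ be the expected number of segments meeting them. If $h\in(0,1)$ and the average of $\mathbb P(|\xi_t|>h)$ over these rounds is at least $1/2$, then*
$$r+\omega/h\ge c\,h^2\log^2(1/h).$$

**Theorem 5.2** (Matching lower bound). *There is an absolute $\omega_0>0$ with the following property. For all $T$, $\beta$ and $0<V\le\omega_0W$, the coin of speed $V/W$ satisfies Assumption 2.3(a), and every representation of it has*
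$$\mathbb En_T(Q)\ge c\,\mathcal N(W,V).$$

The proofs are in Appendix A.3. For $\omega_0W<V\le2W$, the coin of speed $\omega_0$ gives the same order. The logarithm in Theorem 4.2 is therefore necessary.

## 6 GUARANTEES FOR ARBITRARY ONLINE LEARNERS

### 6.1 TRANSFER OF DISCOUNTED REGRET

**Theorem 6.1.** *Let $P$ satisfy Assumption 2.3 and have integrable costs, and let $Q$ be given by Theorem 4.2. Every learner has the same joint law of costs and actions under $P$ and $Q$, and*
$$\mathrm{Regret}(P)\le\mathrm{Regret}(Q).$$
*If $\|v_t\|\le G$ under $P$, then the following hold.*

*(i) Suppose $\mathrm{Regret}(Q')\le A\sqrt{W\,\mathbb En_T(Q')}$ for all reactive $Q'$ with costs bounded by $G$. Then*
$$\mathrm{Regret}(P)\le CA\big(\sqrt W+W^{2/3}V^{1/3}\log^{1/3}(e+W/V)\big).$$

*(ii) In case (a) with $\beta=1$, put $N_0=\lceil C(\mathcal N(T,V)+\log T)\rceil$. Then $\mathrm{Regret}(P)$ exceeds by at most $6DG$ the learner's worst regret over reactive environments with costs bounded by $G$ and at most $N_0$ segments on every path.*

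*In case (b), statement (i) also holds with boundedness replaced by $\int\|v\|^2dP_t\le G^2$ and $\int\|v\|^2dQ'_t\le14G^2$.*

The proof is in Appendix A.4. By (1), the hypothesis of (i) follows from a regret bound $A\,\mathbb Ec_T/\sqrt{1-\beta}$, which is the scaling used in the source paper.

### 6.2 INTERPRETATION AND IMPLICATIONS

- **Shift complexity is not determined by the data.** A moving coin has the largest possible value $c_T=(1-\beta^T)/\sqrt{1-\beta}$. If $W\asymp1/(1-\beta)$ and $V\asymp1$, this is of order $W^{1/2}$. The same stream has a representation with $\mathbb Ec_T=O(W^{1/6}\log^{1/3}(e+W))$. Once change points may react, no estimator can distinguish these two descriptions.

- **Adam's gradient stream.** Suppose the oracle laws satisfy $\|\log(dO_x/dO_{x'})\|_\infty\le L\|x-x'\|$. Run the conversion $x_t=x_{t-1}+\rho_tz_t$ with Adam-FTRL and independent $\rho_t\sim\mathrm{Exp}(1)$. Conditional on the $\rho_t$, this is case (b), and unconditionally $\mathbb E\delta_t\le2LD$. Averaging Lemma 4.1 over the $\rho_t$ gives a representation with $\mathbb Ec_T=O(1)$ whenever
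$$LD\log\big(e+1/(LD)\big)\le(1-\beta)^{3/2}.$$
This holds even if the true gradient changes at every step.

- **Learning with drifting features.** Wu et al. (2023, Theorem 2) allow adversarial labels and feature processes with at most $N$ distinct conditional laws on each path. For a binary class of VC dimension $k$ and a bounded mixable loss, they prove expected worst-case regret $O\big(Nk\log^3T\,\log(k\log(NT))\big)$. With its seed fixed, the truncated representation used for (ii) belongs to their class. Hence independent features with unknown laws and a known Hellinger budget $V$ admit regret $\widetilde O\big(k(1+T^{1/3}V^{2/3})\big)$.

## 7 DISCUSSION

Static segments can describe gradual drift exactly, and $\mathcal N(W,V)$ is the optimal worst-case number of them. Three limits remain.

- **Reactive guarantees are required.** Theorem 6.1 does not transfer a bound proved only for change points fixed in advance. In particular, it does not by itself establish the source paper's convergence theorem for Adam.
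- **Segment laws can leave a parametric family.** A Gaussian drift is represented by laws that need not be Gaussian. In case (a), support constraints are preserved, but moments are preserved only on average.
- **The logarithm in regret.** We proved that the logarithm is necessary for exact representation. We have not proved that it is necessary in Theorem 6.1(i).

## REFERENCES

K. Ahn and A. Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. arXiv:2405.18199, 2024.

Anonymous. The role of stochastic environments in enabling Adam. Manuscript under review.

R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63(5), 2015.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

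M. Davis and A. Norman. Portfolio selection with transaction costs. *Mathematics of Operations Research*, 15(4), 1990.

S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

A. Kyle. Continuous auctions and insider trading. *Econometrica*, 53(6), 1985.

X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, and A. Akhavan. Non-stationary bandit convex optimization: A comprehensive study. arXiv:2506.02980, 2025.

S. Pasteris, C. Hicks, V. Mavroudis, and M. Herbster. Online convex optimisation: The optimal switching regret for all segmentations simultaneously. arXiv:2405.20824, 2024.

Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.

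C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

C. Wu, A. Grama, and W. Szpankowski. Online learning in dynamically changing environments. *COLT*, 2023.

## A APPENDIX

A *shift* at $t$ is the event $Q_{t+1}\ne Q_t$.

### A.1 PROOFS FOR SECTION 3

*Proof of Proposition 3.2.* Put $\nu_t=\mu(Q_t)$. Given the seed, the costs are independent. Hence $\mathbb E\nu_t=\mathbb Ev_t$, and $\mathbb E\nu_s\nu_t=\mathbb Ev_sv_t$ for $s\ne t$. The $\nu_t$ are thus uncorrelated, and
$$\operatorname{Var}\nu_t+\operatorname{Var}\nu_{t+1}\le\mathbb E(\nu_{t+1}-\nu_t)^2\le4\,\mathbb P(\text{shift at }t).$$

Take $2\ell$ consecutive rounds with $\ell=\lceil\sqrt{2T}\rceil$, and let $k$ be the expected number of shifts inside them. Let $U$ be the sum of $\nu_t$ over the second half minus the sum over the first. Then $\mathbb EU=\ell^2/(2T)\ge1$ and $\operatorname{Var}U\le4k$. Without a shift, $U=0$. Chebyshev's inequality gives $1-k\le\mathbb P(U=0)\le4k$, so $k\ge1/5$. Sum over disjoint windows and use $N\ge1$. ∎

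### A.2 PROOFS FOR SECTION 4

*Proof of Lemma 4.1.* Norms of functions are in $L^2(P_a)$, and we use jointly measurable versions of all densities. For admissible $t$ we have $\mathsf H(P_t,P_a)\le h$. In case (a) this is the triangle inequality, and in case (b) it follows from $|y_t/2|\le e^{h/2}-1\le h$. Since $p_t/p_a=(1+y_t/2)^2$,
$$P_t\ge(1+y_t)P_a,\qquad\int y_t\,dP_a=-\mathsf H^2(P_t,P_a)\ge-h^2.\tag{3}$$
Also $\|y_{s+1}-y_s\|\le2\delta_s$, and in case (b) this holds pointwise. Therefore
$$\sum_sb_s\le B_K=\tfrac14,\qquad\|f_s\|\le8h,\qquad\sum_sb_sf_s^2\le\Gamma,\qquad\int\Gamma\,dP_a\le16h^2.\tag{4}$$
Parts 1–3 below form a joint induction on $t$.

**Part 1: invariants.** At the start of every round:

- **(I1)** $\Phi_0=0$, and $\Phi_j\le\tau_j$ for all $j$. Each component has $m_\alpha=b_\alpha+u_{\alpha,j(\alpha)}\ge0$.
- **(I2)** Each level $j<K$ has at most one component. It satisfies $b_\alpha=B_j$ and $b_\alpha f_\alpha^2\le\Gamma/K$.
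- **(I3)** For every $j$,
$$\sum_{j(\alpha)\ge j}\big[m_\alpha x_\alpha+b_\alpha(f_\alpha-x_\alpha)\big]=y_t+X_j.$$

All three hold when a phase starts. Within a phase, (I1) follows from step 2 and the choice of $j_t$.

For (I2), note that (4) and (I2) imply $\sum_\alpha b_\alpha f_\alpha^2\le2\Gamma$. By pointwise Cauchy–Schwarz, the function $f$ created in step 5 satisfies
$$B_jf^2=\frac{X_{j+1}^2}{B_j}\le\frac{2\Gamma\,\Phi_{j+1}^+}{B_j}\le\frac{2\Gamma\tau_{j+1}}{B_j}=\frac\Gamma K.$$

For (I3), step 2 adds $\sum_{j(\alpha)\ge j}\Delta_\alpha x_\alpha$ to both sides. Step 4 adds $y_{t+1}-y_t$ to the left side. Step 5 does not affect indices above $j_t$. At every other index it makes the left side $y_{t+1}+X_{j_t+1}-X_{j_t+1}$, and makes $X_j=0$.

**Part 2: (2) is a mixture.** By (I1) and Cauchy–Schwarz,
$$\sum_{j(\alpha)=j}\frac{m_\alpha^2}{b_\alpha}\le2B_j+2\Phi_j\le4B_j,\qquad\sum_{j(\alpha)=j}m_\alpha\le2B_j.\tag{5}$$
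Since $\sum_jB_j\le1/3$, the reserve has coefficient at least $1/3$. The mass of $R$ is at least $1-32h^2\ge1/2$. Thus the reserve has probability at least $1/6$.

Put $\bar x=\sum_\alpha m_\alpha x_\alpha$. Then $|\bar x|\le1/3$ and $R_t^\circ=P_t-(1+\bar x)R$. Clipping gives $|f_\alpha-x_\alpha|\le f_\alpha^2/2$, so (I3) at $j=0$ yields $|\bar x-y_t|\le\Gamma$. Consider
$$(1+y_t)-(1+\bar x)(1-\gamma)=(y_t-\bar x)+(1+\bar x)\gamma.$$
This is at most $4\Gamma$ everywhere, and at least $\Gamma/3$ where $\gamma<1$. Where $\gamma=1$, the measure $R$ vanishes. By (3) and (4),
$$R_t^\circ\ge0,\qquad R_t^\circ(\mathbb R^d)\le65h^2.\tag{6}$$

In particular $R\le\frac32P_t$. Each normalizer $Z_\alpha=\int(1+x_\alpha)\,dR$ lies in $[1/4,3/2]$, so $Q^\alpha\le9P_t$. The normalized reserve is at most $3P_t$. In case (b), the density $dR_t^\circ/dP_a$ lies between $\Gamma/3=16h^2/3$ and $4\Gamma+y_t^2/4\le65h^2$. The normalized remainder is then at most $\frac{195}{16}e^hP_t\le14P_t$.

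**Part 3: exactness.** Suppose the label has law $\pi_t$ given $v_{<t}$. By (2), $v_t$ has conditional law $P_t$. Bayes' rule gives component $\alpha$ the posterior probability
$$m_\alpha Z_\alpha\frac{dQ^\alpha}{dP_t}(v_t)=(m_\alpha+\Delta_\alpha)Z_\alpha.$$
If $\alpha$ survives, this equals $\pi_{t+1}(\alpha)$. Step 6 distributes all remaining probability in proportion to $\pi_{t+1}$. The next label therefore has law $\pi_{t+1}$ given $v_{\le t}$. This completes the induction and proves that $Q$ represents $P$.

**Part 4: growth of the potentials.** For a nonzero function $g$ we have $\big\|g/\|g\|-1\big\|\le2\|g-1\|$. Apply this to $g=\sqrt{(1+x_\alpha)(1-\gamma)}$, for which $|g-1|\le|x_\alpha|+\gamma$. Since $\|\gamma\|^2\le\int\gamma\,dP_a\le32h^2$,
$$\mathsf H(Q^\alpha,P_t)\le2\|f_\alpha\|+Ch.$$
The bound $Q^\alpha\le9P_t$ implies $\chi^2(Q^\alpha\|P_t)\le16\,\mathsf H^2(Q^\alpha,P_t)$. So, given $v_{<t}$, the increment $\Delta_\alpha$ has mean zero and variance at most $Cm_\alpha^2(\|f_\alpha\|^2+h^2)$.

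By (4), (5) and (I2), level $K$ contributes at most $64h^2$ to $\sum_\alpha m_\alpha^2\|f_\alpha\|^2/b_\alpha$, and each lower level contributes at most $64h^2/K$. Also $\sum_\alpha m_\alpha^2/b_\alpha\le4/3$. Writing $\Phi_{j,t}$ for the potential at the start of round $t$, we obtain
$$\mathbb E[\Phi_{j,t}^+\mid v_{<t}]\le\Phi_{j,t}+Ch^2.\tag{7}$$

**Part 5: counting shifts.** Within a phase, a shift must leave a deleted component or the old remainder, or enter a new component or the new remainder. By (5) and $Q^\alpha\le9P_t$, the deleted components have posterior probability at most $CB_{j_t}$. The new components have probability at most $C(B_{j_t}+\delta_t/h)$. Both remainders are controlled in expectation by (6). A change of phase has $B_{j_t}=1/4$. In all cases,
$$\mathbb P(\text{shift at }t)\le C\,\mathbb E\big[B_{j_t}+\delta_t/h+h^2\big].\tag{8}$$

The weights $w_t$ are nondecreasing and at most one. Summation by parts therefore gives $\sum_{t<T}w_t(F_t-F_{t+1})\le\tau$ whenever $0\le F_t\le\tau$. For $j\ge1$,
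$$\Phi_{j,t+1}\le\Phi_{j,t}^+-\tau_j\mathbf 1\{\Phi_{j,t}^+>\tau_j\}.$$
With (7), this gives
$$\sum_{t<T}w_t\,\mathbb P(\Phi_{j,t}^+>\tau_j)\le1+CWh^2/\tau_j.$$
The drift accumulated in the current phase lies in $[0,h]$. Applying the same argument to it gives
$$\sum_{t<T}w_t\,\mathbb P(t+1\text{ is not admissible})\le1+V/h.$$
Finally, $B_0\le h^2$ and $B_j/\tau_j=8K$. Hence
$$\sum_{t<T}w_t\,\mathbb EB_{j_t}\le Wh^2+1+V/h+\sum_{j=1}^K\big(B_j+CKWh^2\big).$$
Substituting into (8) proves the lemma. ∎

*Proof of Theorem 4.2.* Take $h=\frac1{12}(V/W)^{1/3}\log^{-2/3}(e+W/V)$. Then $h\le1/8$ and $K\le C\log(e+W/V)$, so Lemma 4.1 gives the expectation bound.

For the tail, divide the transitions into deterministic intervals. End an interval when its drift exceeds $h$ or its length reaches $\lceil(Kh)^{-2}\rceil$. There are $m\le1+V/h+TK^2h^2\le C\mathcal N(T,V)$ intervals.

Part 5 uses only the invariants, so it also applies conditionally on past costs. The last transition of an interval contributes at most one shift. Thus, given the costs so far, the expected number of remaining shifts in an interval is at most $C$.

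Now condition on past labels as well. Shifts occur only at redraws in step 6. Given $v_{\le t}$ and a redraw at $t$, the future is independent of the past labels. Given $v_{\le t}$, a redraw has probability at least $\pi_{t+1}(\text{reserve})\ge1/6$. Waiting for the next redraw therefore shows that, at any stopping time, the conditional expected number of remaining shifts in the interval is at most $1+6C$.

Let $N_I$ count the shifts in interval $I$. Repeated use of Markov's inequality gives $\mathbb P(N_I\ge kC'\mid\text{past})\le2^{-k}$ for an absolute integer $C'$. Hence $\mathbb E[e^{cN_I}\mid\text{past}]\le2$ for a small absolute $c$. Multiplying over intervals gives $\mathbb Ee^{c(N-1)}\le2^m$, and the tail bound follows. ∎

### A.3 PROOFS FOR SECTION 5

*Proof of Lemma 5.1.* Number the chosen rounds $1,\dots,n$, and put $\xi_{n+1}=\xi_n$ and $\bar r=r+\omega/h$. Let $\mathbb E_t$ condition on all costs before round $t$. Exactness forces $Q_t$ to be supported on $\{-1,1\}$ and gives $\mathbb E_t\xi_t=0$. Also $|\xi_t|\le3/2$. For bounded $\phi$, Bayes' rule reads
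$$\mathbb E_{t+1}\phi(\xi_t)=\mathbb E_t\phi(\xi_t)+\psi_t\,\mathbb E_t[\xi_t\phi(\xi_t)],\qquad\psi_t=\frac{v_t}{1+\theta_tv_t}.\tag{9}$$
Here $\mathbb E_t\psi_t=0$ and $2/3\le|\psi_t|\le2$.

Let $\overline{\mathbb E}$ denote expectation with $t$ uniform on $\{1,\dots,n\}$. For $Z\ge0$, put $\|Z\|_{1/2}=(\overline{\mathbb E}\sqrt Z)^2$. The reverse Minkowski inequality states that $\sum_j\|Z_j\|_{1/2}\le\|\sum_jZ_j\|_{1/2}$.

**Part 1: dividing the shifts among scales.** Let $J_k=2^kh$ for $0\le k\le K$, where now $K$ is the first index with $J_K\ge2$. Let $\phi_k$ be the odd function equal to $x$ on $[0,J_k]$ and to $(2J_k-x)_+$ beyond. It is 1-Lipschitz, and $\sum_k|\phi_k(x)|/J_k\le4$ for every $x$. Define
$$Y_{k,t}=\mathbb E_t\phi_k(\xi_t),\qquad S_{k,t}=\mathbb E_t[\xi_t\phi_k(\xi_t)],\qquad U_{k,t}=\mathbb E_t\big[|\xi_t|\min\{|\xi_t|,J_k\}\big],$$
and $M_{k,t}=|Y_{k,t}|+S_{k,t}$. Note that $0\le S_k\le U_k$. By (9),
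$$Y_{k,t+1}=Y_{k,t}+\psi_tS_{k,t}+I_{k,t},\qquad I_{k,t}=\mathbb E_{t+1}\big[\phi_k(\xi_{t+1})-\phi_k(\xi_t)\big].$$
Put
$$r_k=\frac1{nJ_k}\Big(\mathbb E|Y_{k,n+1}|+\sum_t\mathbb E|I_{k,t}|\Big).$$
The sum $\sum_k|\phi_k(\xi_{t+1})-\phi_k(\xi_t)|/J_k$ is at most $8$ at a shift and at most $2\omega/h$ otherwise. There are $rn-1$ shifts in expectation, and the terminal terms total at most $4/n$. Therefore
$$\sum_kr_k\le8\bar r.\tag{10}$$

**Part 2: the cost at one scale.** For $y>0$, let $\Psi(z)=\sqrt{y^2+z^2}-y$. This function is convex and 1-Lipschitz, with $0\le\Psi(z)\le|z|$ and $\Psi''\ge1/(12y)$ on $[-2y,2y]$. Hence
$$\mathbb E_t\Psi(Y_{k,t}+\psi_tS_{k,t})\ge\Psi(Y_{k,t})+\frac cyS_{k,t}^2\mathbf 1\{M_{k,t}\le y\}.$$
Adding $I_{k,t}$ changes $\Psi$ by at most $|I_{k,t}|$. Summing over $t$ gives
$$\overline{\mathbb E}\big[S_k^2\mathbf 1\{M_k\le y\}\big]\le CyJ_kr_k.\tag{11}$$

Let $y_0=\|M_k\|_{1/2}$, and first suppose $y_0>0$. Partition the space into $E_0=\{M_k\le y_0\}$ and $E_i=\{2^{i-1}y_0<M_k\le2^iy_0\}$ for $i\ge1$. By Markov's inequality, $E_i$ has probability at most $2^{-(i-1)/2}$. Hölder's inequality and (11) give
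$$\overline{\mathbb E}\sqrt{S_k}\le\sum_{i\ge0}(C2^iy_0J_kr_k)^{1/4}\,2^{-3(i-1)/8}\le C(y_0J_kr_k)^{1/4}.$$
Thus
$$\|S_k\|_{1/2}^2\le Cr_k\|J_kM_k\|_{1/2}.\tag{12}$$
If $y_0=0$, then $S_k=0$ and (12) is immediate.

**Part 3: combining the scales.** Because $\mathbb E_t\xi_t=0$, we have $|Y_{j,t}|\le\mathbb E_t[|\xi_t|\mathbf 1\{|\xi_t|>J_j\}]$. This gives $\sum_{j\le k}J_j|Y_j|\le2U_k$. Since $\sum_jJ_j\le8$, it follows that $\sum_{j\le k}J_jM_j\le10U_k$.

Write $a_k=\|U_k\|_{1/2}$. Combining (10), (12), Cauchy–Schwarz and reverse Minkowski yields
$$\Big(\sum_{j\le k}\|S_j\|_{1/2}\Big)^2\le C\bar r\,a_k.\tag{13}$$
The sequence $a_k$ is nondecreasing. Since $S_K=U_K$, (13) gives $a_K\le C\bar r$. Since $\sqrt{U_{0,t}}\ge h\,\mathbb E_t\mathbf 1\{|\xi_t|>h\}$, the hypothesis gives $a_0\ge h^2/4$.

**Part 4: counting the scales.** For $j\ge k+4$, splitting at $|\xi_t|=J_j$ shows that $U_k\le S_j+U_j/16$. Therefore
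$$\sqrt{a_k}\le\sqrt{\|S_j\|_{1/2}}+\tfrac14\sqrt{a_j}.$$
Fix $i\ge0$. The indices $j$ with $4^ia_0\le a_j<4^{i+1}a_0$, if there are any, form a run $k,\dots,k+m-1$. Every index of the run after the first four has $\|S_j\|_{1/2}\ge a_k/4$. Applying (13) at the last index gives $(m-4)_+^2a_k^2\le C\bar ra_k$. Together with $a_k\le C\bar r$, this implies
$$m\le C\sqrt{\bar r/a_k}\le C2^{-i}\sqrt{\bar r}/h.$$
Summing over $i$ gives $K+1\le C\sqrt{\bar r}/h$. As $K\ge\log_2(1/h)$, the lemma follows. ∎

*Proof of Theorem 5.2.* Put $\omega=V/W$. Use the last $n=\min\{T,\lfloor1/(1-\beta)\rfloor\}$ rounds, with $n=T$ if $\beta=1$. Their weights are at least $1/e$, and $n\ge W/2$. With $r$ as in Lemma 5.1, we get $\mathbb En_T\ge\max\{1,cWr\}$.

Let $h=\kappa(\omega/\log^2(1/\omega))^{1/3}$ for a large absolute constant $\kappa$. Choose $\omega_0$, depending only on $\kappa$, so that $\omega\le h\le\min\{\omega^{1/4},1/48\}$. Suppose that $r\le\omega/(24h)$.

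Cut the window at shifts and at reversals of $\theta_t$. The expected number of pieces is at most $rn+1+4\omega n\le(2r+4\omega)n$. On each piece, $\xi_t$ moves monotonically at speed $\omega$, so it spends at most $3h/\omega$ rounds in $[-h,h]$. The expected fraction of such rounds is at most $6rh/\omega+12h\le1/2$.

Lemma 5.1 now gives $2\omega/h\ge ch^2\log^2(1/\omega)$. This says $\kappa^3\le2/c$, which is false for large $\kappa$. Hence
$$r>\frac{\omega}{24h}\ge c\big(\omega\log(1/\omega)\big)^{2/3},$$
and $\mathbb En_T\ge c\,\mathcal N(W,V)$. ∎

### A.4 PROOFS FOR SECTION 6

*Proof of Theorem 6.1.* The learner's seed is independent of the costs, and the costs have the same law under $P$ and $Q$. So the joint laws of costs and actions agree, as do the terms $\mathbb E\langle v_t,z_t\rangle$. Since $\mathbb E[\mu(Q_t)\mid v_{<t}]=\mu(P_t)$, Jensen's inequality gives $\mathbb E\|\mu(P_t)\|\le\mathbb E\|\mu(Q_t)\|$. This proves $\mathrm{Regret}(P)\le\mathrm{Regret}(Q)$.

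For (i), the relation $Q_t\ll P_t$ preserves the bound on costs. Apply the hypothesis to $Q$ and use Theorem 4.2. In case (b), the relation $Q_t\le14P_t$ gives the second-moment version.

For (ii), run $Q$ until it is about to start segment $N_0+1$, and keep its current law from then on. By the tail bound with $u=\log T$, this environment agrees with $Q$ with probability at least $1-1/T$. Each summand of the regret has absolute value at most $3DG$, so the two regrets differ by at most $6DG$. ∎
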